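# Optimal Sampling Error of Overparameterized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous deep neural network (DNN) is made finite by drawing $m$ hidden nodes independently at each layer. Fang, Gu, Zhang and Zhang (2019) showed that the mean squared error of this procedure is $V/m+o(1/m)$, and observed that the constant $V$ decreases with depth. We ask how small the error can be when the features and their distributions are chosen optimally for the given width. It turns out that depth changes the exponent. For ReLU networks with biases and $L$ hidden layers, the optimal error on a generic regression data set is
$$\Theta\big(m^{-2+2^{1-L}}\big).$$
The rates are therefore $m^{-1},m^{-3/2},m^{-7/4},\dots$, and no fixed depth reaches $m^{-2}$. The upper bound is attained by repopulating one fixed network, whose upper layers correct the sampling noise of its lower layers. The lower bound allows arbitrary weights and needs no moment condition. For hierarchical Lipschitz targets on a cube, the same law holds with high probability, up to logarithms and an additive shift in depth.

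## 1 Introduction

Very wide DNNs are often studied through a continuous limit, in which each hidden layer is a probability distribution over nodes. A finite network is recovered by sampling. Fang et al. (2019) used this step to define the quality of a feature representation: features are good if a small random sample of them reproduces the target. They computed the leading term of the sampling error and derived their $\ell_{1,2}$ regularizer from it. They also introduced *neural feature repopulation* (NFR), which changes the node distributions without changing the function computed. In their experiments, deeper networks had smaller sampling error.

That analysis concerns the constant in front of $1/m$. It leaves open whether $1/m$ is the right scale for the best features. With one hidden layer the output is an average of independent terms, so the Monte Carlo rate is forced. With more layers, the upper nodes see the error made by the lower ones and could react to it. However, the nodes that react are sampled too, and they add errors of their own.

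This paper determines the outcome of that competition. Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the lower bound, and Section 5 gives networks that attain it. Section 6 lists what remains open. The proofs are in the appendices.

Our contributions are as follows.

- We prove that every ReLU network with $L$ hidden layers has sampling error $\Omega(m^{-2+2^{1-L}})$ on every non-degenerate target.
- We attain this rate on every finite training set by changing only the importance weights of a fixed network. We also show that the rate stays $1/m$ if the masses of the nodes are bounded below.
- We extend the construction to continuous targets, including the one-dimensional target in the experiments of Fang et al.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\sigma(t)=\max(t,0)$. Constants may depend on the target and on $L$, but not on $m$. The notation $\tilde O$ also hides powers of $\ln m$.

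## 2 Related Work

| Work | Setting | Squared error |
|---|---|---|
| Barron (1993) | one hidden layer | $O(1/m)$ |
| Fang et al. (2019) | fixed continuous DNN, width $m$ | $V/m+o(1/m)$ |
| E and Wojtowytsch (2020) | trees of widths $m,m^2,\dots,m^L$ | $O(1/m)$ |
| This paper | optimal continuous DNN, width $m$ | $\Theta(m^{-2+2^{1-L}})$ |

*Table 1: Errors of networks obtained by sampling. The last row is for generic training sets.*

### 2.1 Sampling from Continuous Networks

The earlier bounds in Table 1 control how Monte Carlo errors accumulate through the layers. Better rates are available if nodes are selected or stratified, and a selected network can fit a training set exactly. We keep the independent sampling scheme of Fang et al. unchanged, because its error is the quantity that defines feature quality in their theory.

Dropout is a related source of randomness. Foong et al. (2020) and Manita et al. (2020) proved universal approximation for dropout networks by averaging independent copies. Yao (2026) obtained Sobolev rates that include a sampling cost of order $\varepsilon^{-2}$, and used the fact that small corrections need fewer copies. Under dropout the number of surviving nodes is random. Our constructions rely on each layer having exactly $m$ nodes.

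### 2.2 Computation with Unreliable Neurons

Restoring Boolean signals by redundancy goes back to von Neumann (1956); see Zlokapa et al. (2022) for a neural version. We use this idea for auxiliary logic.

The closest mechanism to ours is predictive coding in recurrent networks. There, feeding back the readout error gives a decoding error below the usual $N^{-1/2}$ for $N$ neurons (Boerlin et al., 2013; Kadmon et al., 2020). We borrow the idea of neurons that respond only to an error. Those models are recurrent, have a fixed population, and receive the target as an input. Here the population is random, the target must be computed, and each round of feedback costs a layer.

Exponents generated by repeated square roots also occur in batched bandits (Perchet et al., 2016). We know of no earlier upper or lower bound of this form for sampled networks.

## 3 Continuous and Sampled Deep Neural Networks

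### 3.1 Formulation

A continuous DNN with $L$ hidden layers consists of probability spaces $(\mathcal Z^{(\ell)},\rho^{(\ell)})$ for $\ell\in[L]$, measurable weights $w^{(\ell)}$ and $u$, measurable biases $b^{(\ell)}$, and an output bias $b^{(L+1)}\in\mathbb R$. Draw $z^{(\ell)}_1,\dots,z^{(\ell)}_m$ from $\rho^{(\ell)}$, independently within and across layers. The sampled network is
$$
\begin{aligned}
\hat g^{(1)}(z;x)&=b^{(1)}(z)+w^{(1)}(z)^\top x,\\
\hat g^{(\ell+1)}(z;x)&=b^{(\ell+1)}(z)+\frac1m\sum_{i=1}^m w^{(\ell+1)}(z,z^{(\ell)}_i)\,\sigma\big(\hat g^{(\ell)}(z^{(\ell)}_i;x)\big),\\
\hat f(x)&=b^{(L+1)}+\frac1m\sum_{i=1}^m u(z^{(L)}_i)\,\sigma\big(\hat g^{(L)}(z^{(L)}_i;x)\big).
\end{aligned}
$$
The continuous output is obtained by replacing averages with integrals. This is the scheme of Fang et al. (2019, Section 4.3), with ReLU activation and with biases added.

Let $f:\mathbb R^d\to\mathbb R$ be the target, and let $x\sim\mu$ be independent of the sampled nodes. We study
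$$\mathcal E_L(m)=\inf\ \mathbb E\,|\hat f(x)-f(x)|^2,$$
where the infimum is over all continuous DNNs with $L$ hidden layers. The network may depend on $m$ and on the target, but not on the sample.

### 3.2 Importance Weighting

Our constructions use finite node spaces, whose elements we call *types*. Let type $j$ have mass $p_j$, and let $N_j$ be the number of times it is drawn. Its *expected count* is $mp_j$. Put
$$\nu_j=\frac{N_j}{mp_j}.$$
All copies of type $j$ have the same output $h_j$. With weights $w(i,j)=W_{ij}/p_j$, type $i$ of the next layer outputs
$$\sigma\Big(b_i+\sum_j W_{ij}\,\nu_jh_j\Big).\tag{3.1}$$

Setting every $\nu_j=1$ gives the continuous network, which is the ordinary network with weights $W$. Changing the masses while keeping $W$ fixed is NFR. We call an affine function of the numbers $\nu_jh_j$, or equivalently of the numbers $N_jh_j$, a *readout* of the layer.

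### 3.3 Assumptions

Some targets have no sampling error. For example, an affine function on a bounded domain needs only one type per layer. The lower bound therefore requires a condition.

**Assumption 1 (Non-degenerate Target).** There are $\Delta,\eta>0$ such that, for every affine function $A$ and all $B_1,\dots,B_L\in\mathbb R$,
$$\mu\Big\{x:\ |f(x)-A(x)|\ge\Delta,\ \ \min_{j\in[L]}|f(x)-B_j|\ge\Delta\Big\}\ge\eta .$$

**Remark 1.** Let $\mu$ be uniform on $n\ge d+L+2$ distinct points. Consider the label vectors for which, for some $A,B_1,\dots,B_L$, each $y_i$ belongs to $\{A(x_i),B_1,\dots,B_L\}$. They form a finite union of subspaces of dimension at most $d+L+1$. Every other label vector has positive distance from this union. Hence almost every label vector satisfies Assumption 1, with $\eta=1/n$.

**Remark 2.** Let $\mu$ be uniform on a cube, and let $f$ be real analytic on a neighborhood of it and not affine. The law of $(x,f(x))$ has compact support and gives zero mass to every hyperplane. By compactness, the mass of a slab tends to zero with its width, uniformly over slabs. Assumption 1 thus holds with $\eta=1/2$ and small $\Delta$.

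## 4 Limits of Discrete Approximation

**Theorem 1 (Lower Bound).** *Let Assumption 1 hold, and put $\varepsilon=\frac{\Delta}{4}m^{-1+2^{-L}}$. For every $m\ge1$ and every continuous DNN with $L$ hidden layers,*
$$\mathbb E\min\Big\{1,\frac{|\hat f(x)-f(x)|^2}{\varepsilon^2}\Big\}\ge\frac{\eta}{700^L}.$$
*In particular,*
$$\mathcal E_L(m)\ge\frac{\eta\Delta^2}{16\cdot700^L}\,m^{-2+2^{1-L}}.$$

The bound is not caused by rare events. With $c=700^{-L}\eta/2$, it implies that $|\hat f(x)-f(x)|^2>c\,\varepsilon^2$ with probability at least $c$.

The idea of the proof is as follows. If the output has error $t/m$, then only about $t^2$ nodes of the top layer can be inactive. A subsample of $m/t^2$ nodes is then likely to be entirely active, so it acts linearly, and its error is about $t^2/m$. Thus one layer of nonlinearity can be removed at the price of squaring $t$. After $L$ such steps the network is affine, which forces $t^{2^L}\gtrsim m$.

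The same argument shows that rare features are necessary for beating the Monte Carlo rate.

**Proposition 2.** *Let Assumption 1 hold. If each $\rho^{(\ell)}$ is finitely supported and all its atoms have mass at least $p$, then*
$$\mathbb E|\hat f(x)-f(x)|^2\ge\Big(\frac p{700}\Big)^L\frac{\eta\Delta^2}{m}.$$

## 5 Error Correction by Neural Feature Repopulation

### 5.1 Example on Three-Level NN

Take $L=2$ and a training input with label $y>0$. The first layer provides a readout $r=y+e$, where $e$ is of order $m^{-1/2}$.

In the second layer, give almost all the mass to a *carrier* $\sigma(r)$. Give expected count $T$ to each of two *correctors*, $\sigma(r-y)$ and $\sigma(y-r)$. The correctors of the other training inputs can be switched off. Using the correctors to subtract the error from the carrier leaves
$$e'=(\nu_0-1)\,r+(1-\nu)\,e,\tag{5.1}$$
where $\nu_0$ belongs to the carrier and $\nu$ to the corrector that fires.

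The second term has order $|e|/\sqrt T$. The first has order only $\sqrt T/m$, because the layer has exactly $m$ nodes and the carrier count fluctuates only as much as the other counts do. The best choice is $T\approx m|e|$, which gives $|e'|\approx\sqrt{|e|/m}=m^{-3/4}$. Each further layer can repeat this step.

### 5.2 Formal Results on Training Sets

**Theorem 3 (Error Correction).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, let $y_1,\dots,y_n\in\mathbb R$, and let $L\ge1$. There is an ordinary ReLU network, with $L$ hidden layers of at most $3n+1$ nodes, that interpolates the data and has the following property. For every large $m$, its nodes can be given masses so that the sampled network (3.1) satisfies*
$$\max_{i\in[n]}\mathbb E|\hat f(x_i)-y_i|^2\le C\,m^{-2+2^{1-L}}.$$

**Corollary 4 (Optimal Rate).** *Let $\mu$ be uniform on $n\ge d+L+2$ distinct inputs. For almost every label vector,*
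$$\mathcal E_L(m)=\Theta\big(m^{-2+2^{1-L}}\big).$$

The corollary follows from Theorems 1 and 3 and Remark 1. We make two comments.

- The weights $W$ in Theorem 3 do not depend on $m$. Any fixed choice of masses gives error $\Omega(1/m)$ by Proposition 2, so the improved exponent is due to repopulation. There is no conflict with the expansion of Fang et al., whose remainder depends on moments of the weights $W_{ij}/p_j$. These moments diverge here.
- In the continuous network, every corrector is zero on every training input. Deleting its weights preserves the continuous training loss and lowers the $\ell_{1,2}$ regularizer. The features responsible for the optimal rate are therefore ones that the regularized continuous objective would discard.

### 5.3 Continuous Targets

The correctors above store each label in a bias, which is impossible for a continuum of labels. The label must instead be carried by sampled nodes and recovered from their random counts.

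We consider compositional targets in the spirit of Mhaskar et al. (2017). Call $f:[0,1]^d\to[0,1]$ *hierarchical of depth $D$* if it is computed by a finite circuit with $D$ levels, in which each gate applies a Lipschitz map $[0,1]^2\to[0,1]$ to two values from the previous level. Level zero consists of the input coordinates. After rescaling, this class contains all Lipschitz functions of one or two variables, all polynomials, and all finite networks with Lipschitz activations.

**Theorem 5 (Hierarchical Targets).** *Let $f$ be hierarchical of depth $D$, and let $\mu$ be any probability measure on $[0,1]^d$.*

*(i) Suppose $k=L-2D-2\ge1$. For every large $m$, there is a continuous DNN with $L$ hidden layers such that, with probability $1-O(1/\ln m)$,*
$$|\hat f(x)-f(x)|^2=\tilde O\big(m^{-2+2^{-k}}\big).$$

*(ii) Suppose $k=\lfloor L/2\rfloor-D-1\ge1$. Then*
$$\mathcal E_L(m)=\tilde O\big(m^{-2+2^{-k}}\big).$$

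For non-degenerate targets, part (i) matches Theorem 1 up to logarithms and $2D+1$ layers. Part (ii) shows that the mean squared exponent also tends to $2$ exponentially fast in $L$. The experimental target of Fang et al. equals $\cos 4x$. After rescaling it is covered with $D=1$, and it satisfies Assumption 1 by Remark 2.

**Remark 3.** The upper bounds on the error also hold for the softplus activation, which meets the smoothness assumptions of Fang et al. Indeed, $\beta^{-1}\ln(1+e^{\beta t})$ is a rescaled softplus and converges uniformly to $\sigma(t)$. For fixed $m$ and finitely many types, the sampled outputs therefore converge uniformly as $\beta\to\infty$.

## 6 Conclusion

We determined the optimal sampling error of continuous ReLU networks on generic training sets. Each added layer halves the distance between the error exponent and $2$, and no choice of features does better.

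Several questions remain. For the mean squared error on continuous targets, we only place this distance between the orders $2^{-L}$ and $2^{-L/2}$. The lower bound is specific to ReLU, and its constant decays exponentially in $L$. The upper bounds use biases. Finally, we have not shown that any training algorithm finds the correcting features.

## References

- A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- M. Boerlin, C. K. Machens, S. Denève (2013). Predictive coding of dynamical variables in balanced spiking networks. *PLoS Comput. Biol.* 9.
- W. E, S. Wojtowytsch (2020). On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
- C. Fang, Y. Gu, W. Zhang, T. Zhang (2019). Convex formulation of overparameterized deep neural networks. arXiv:1911.07626.
- A. Foong, D. Burt, Y. Li, R. Turner (2020). On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.
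- B. V. Gnedenko, A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*.
- J. Kadmon, J. Timcheck, S. Ganguli (2020). Predictive coding in balanced neural networks with noise, chaos and delays. arXiv:2006.14178.
- O. Manita, M. Peletier, J. Portegies, J. Sanders, A. Senen-Cerda (2020). Universal approximation in dropout neural networks. arXiv:2012.10351.
- H. Mhaskar, Q. Liao, T. Poggio (2017). When and why are deep networks better than shallow ones? *AAAI*.
- J. von Neumann (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg (2016). Batched bandit problems. *Ann. Statist.* 44.
- J.-H. Yao (2026). Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.
- A. Zlokapa, A. Tan, J. Martyn, I. Fiete, M. Tegmark, I. Chuang (2022). Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

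## A Preliminary

### A.1 Chernoff's Inequality

If $N$ is binomial with mean $\bar N$ and $0<\delta\le1$, then
$$\mathbb P(|N-\bar N|\ge\delta\bar N)\le2e^{-\delta^2\bar N/3}.\tag{A.1}$$

### A.2 A Thinning Inequality

Write $\tau(X)=\mathbb E\min(X^2,1)$. The next lemma uses the classical characteristic function method for triangular arrays (Gnedenko and Kolmogorov, 1954).

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be i.i.d. real random variables with partial sums $S_j$. Let $\theta\ge1$, and let $k\ge1$ be an integer with $k\theta^2\le m$. Let $\mathcal G$ be the event that $|\theta Y_i|<1$ for all $i\le k$. Then*
$$\mathbb P(\mathcal G^c)+\mathbb E\big[\mathbf 1_{\mathcal G}\min(\theta^2S_k^2,1)\big]\le700\,\tau(S_m).$$

*Proof.* Put $\alpha=\tau(S_m)$. The left side is at most $1$, so we may assume $\alpha\le1/16$. Let $\phi$ be the characteristic function of $Y=Y_1$. For $|\omega|\le1$,
$$|1-e^{i\omega S_m}|\le2\min(|S_m|,1),\qquad 1-\cos(\omega S_m)\le2\min(S_m^2,1).$$
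Hence $|1-\phi(\omega)^m|\le2\sqrt\alpha\le1/2$ and $|\phi(\omega)|^m\ge1-2\alpha$.

Define $\psi=m^{-1}\operatorname{Log}(\phi^m)$ on $[-1,1]$ using the principal branch. The function $e^\psi/\phi$ is continuous, takes values among the $m$-th roots of unity, and equals $1$ at zero. Thus $\phi=e^\psi$. The preceding bounds give
$$|\psi|\le4\sqrt\alpha/m,\qquad 0\le-\operatorname{Re}\psi\le3\alpha/m.$$
It follows that
$$|1-\phi|\le\frac{4\sqrt\alpha}m,\qquad 1-\operatorname{Re}\phi\le-\operatorname{Re}\psi+\frac{|\psi|^2}2\le\frac{11\alpha}m .$$
Integrate the second inequality over $[0,1]$ and use $1-\frac{\sin y}{y}\ge\frac17\min(y^2,1)$. Apply the first inequality at $\omega=1$. We obtain
$$\tau(Y)\le77\alpha/m,\qquad|\mathbb E\sin Y|\le4\sqrt\alpha/m .$$
In particular, $\mathbb P(\mathcal G^c)\le k\theta^2\tau(Y)\le77\alpha$.

Let $\tilde Y_i=Y_i\mathbf 1\{|\theta Y_i|<1\}$. Checking the cases $|\theta Y|<1$ and $|\theta Y|\ge1$ shows that $|\tilde Y_1-\sin Y|\le\theta\min(Y^2,1)$. Therefore
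$$k\theta\,|\mathbb E\tilde Y_1|\le4\sqrt\alpha+77\alpha\le23.25\sqrt\alpha .$$
Also $k\theta^2\,\mathbb E\tilde Y_1^2\le77\alpha$. Consequently
$$\mathbb E\Big(\theta\sum_{i\le k}\tilde Y_i\Big)^2\le(77+541)\alpha.$$
On $\mathcal G$, the sum of the $\tilde Y_i$ equals $S_k$. Adding the two bounds gives $695\alpha$. ∎

## B Proofs of Theorem 1 and Proposition 2: Lower Bounds

**Step 1.** We linearize the network from the top.

Fix integers $k_1,\dots,k_L\in[m]$. For $0\le\ell\le L$, define $F_\ell$ by modifying every layer $j>\ell$ of the sampled network as follows. Keep its first $k_j$ nodes, average over these nodes, and replace its activation by the identity. Then $F_L=\hat f$, and $F_0$ is a random affine function of $x$.

For $\ell\in[L]$, writing $z_i=z_i^{(\ell)}$, we have
$$
\begin{aligned}
F_\ell(x)&=B_\ell+\frac1m\sum_{i\le m}A_\ell(z_i)\,\sigma\big(\hat g^{(\ell)}(z_i;x)\big),\\
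F_{\ell-1}(x)&=B_\ell+\frac1{k_\ell}\sum_{i\le k_\ell}A_\ell(z_i)\,\hat g^{(\ell)}(z_i;x).
\end{aligned}\tag{B.1}
$$
Here $A_L=u$, $B_L=b^{(L+1)}$, and for $\ell\ge2$,
$$A_{\ell-1}(\cdot)=\frac1{k_\ell}\sum_{i\le k_\ell}A_\ell(z_i)w^{(\ell)}(z_i,\cdot),\qquad B_{\ell-1}=B_\ell+\frac1{k_\ell}\sum_{i\le k_\ell}A_\ell(z_i)b^{(\ell)}(z_i).$$
Thus $A_\ell$ and $B_\ell$ depend only on the layers above $\ell$, and not on $x$.

Define
$$U_\ell=\{x:\ |f(x)-B_j|\ge\Delta\text{ for all }\ell<j\le L\}.$$
Then $U_L=\mathbb R^d$ and $U_{\ell-1}\subset U_\ell$. The set $U_{\ell-1}$ depends only on the layers above $\ell$.

**Step 2.** We bound the cost of linearizing one layer.

Choose $k_1=1$ and $k_{\ell+1}=\lceil\sqrt{mk_\ell}\rceil$ for $\ell\in[L]$. By induction, $k_{\ell+1}\le m$ and $k_{\ell+1}\le4m^{1-2^{-\ell}}$. Put
$$\alpha_\ell=\mathbb E\Big[\mathbf 1\{x\in U_\ell\}\min\Big\{1,\frac{k_{\ell+1}^2|F_\ell(x)-f(x)|^2}{\Delta^2}\Big\}\Big].$$
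We claim that $\alpha_{\ell-1}\le700\alpha_\ell$.

Condition on $x$ and on every layer except layer $\ell$, and suppose that $x\in U_{\ell-1}$. The variables
$$X_i=A_\ell(z_i)\,\sigma\big(\hat g^{(\ell)}(z_i;x)\big)$$
are then i.i.d. The number $a=f(x)-B_\ell$ is fixed and satisfies $|a|\ge\Delta$. Apply Lemma 1 with
$$k=k_\ell,\qquad\theta=m/k_{\ell+1},\qquad Y_i=\frac{X_i-a}{\theta\Delta}.$$
Its hypothesis holds because $k_{\ell+1}^2\ge mk_\ell$. By (B.1),
$$S_m=k_{\ell+1}\big(F_\ell(x)-f(x)\big)/\Delta .$$

On $\mathcal G$, we have $|X_i-a|<\Delta\le|a|$ for all $i\le k_\ell$. So these $X_i$ are nonzero, and the corresponding preactivations are positive. Hence (B.1) also gives
$$\theta S_{k_\ell}=k_\ell\big(F_{\ell-1}(x)-f(x)\big)/\Delta\quad\text{on }\mathcal G .$$
The conditional expectation of $\min\{1,k_\ell^2|F_{\ell-1}(x)-f(x)|^2/\Delta^2\}$ is therefore at most $700\,\tau(S_m)$. Taking expectations and using $U_{\ell-1}\subset U_\ell$ proves the claim.

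**Step 3.** We prove Theorem 1.

Condition on all sampled nodes and apply Assumption 1 to $F_0,B_1,\dots,B_L$. Since $k_1=1$, this gives $\alpha_0\ge\eta$. Hence $\alpha_L\ge700^{-L}\eta$. The theorem follows from $\Delta/k_{L+1}\ge\varepsilon$. ∎

**Step 4.** We prove Proposition 2.

Use Step 1 with every $k_\ell=m$. In the definition of $\alpha_\ell$, replace $k_{\ell+1}^2$ by $m$. Condition as in Step 2, and apply Lemma 1 with $k=1$, $\theta=\sqrt m$ and $Y_i=(X_i-a)/(\theta\Delta)$. This gives
$$\mathbb P(X_1=0)\le700\,\tau(S_m),\qquad S_m=\sqrt m\,\big(F_\ell(x)-f(x)\big)/\Delta.$$

The conditioning fixes the preactivation of every atom of $\rho^{(\ell)}$. If all of them are positive, then $F_{\ell-1}(x)=F_\ell(x)$. Otherwise $\mathbb P(X_1=0)\ge p$, so $1\le700\,\tau(S_m)/p$. Both cases give $\alpha_{\ell-1}\le(700/p)\alpha_\ell$. Again $\alpha_0\ge\eta$, and the proposition follows. ∎

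## C Proof of Theorem 3: Error Correction

**Step 1.** We construct the network.

By adjusting the output bias, we may assume $1\le y_i\le\bar y$ for all $i$. Choose $v\in\mathbb R^d$ so that the numbers $\xi_j=v^\top x_j$ are at least $1$ apart, and write $\xi=v^\top x$. Piecewise linear interpolation gives constants $c_0,\dots,c_n$ with
$$c_0+\sum_jc_j\sigma(\xi_i-\xi_j)=y_i\quad\text{for all }i.$$

Layer 1 has the types $h_{j,\pm}=\sigma(\pm(\xi-\xi_j))$, each of mass $1/(2n)$. Its readouts are
$$r_1=c_0+\sum_jc_j\nu_{j,+}h_{j,+},\qquad G_{1,j}=\nu_{j,+}h_{j,+}+\nu_{j,-}h_{j,-}.$$

Each layer $\ell\ge2$ has the following types:

- a carrier $h_0=\sigma(r_{\ell-1})$;
- a gate $h_j=\sigma(G_{\ell-1,j})$ for each $j\in[n]$;
- two correctors $h_{j,\pm}=\sigma\big(\pm(r_{\ell-1}-y_j)-2^L\bar y\,G_{\ell-1,j}\big)$ for each $j\in[n]$.

Every gate and corrector has mass $p_\ell=m^{-1+2^{1-\ell}}$. The carrier has mass $1-3np_\ell$, which is at least $1/2$ for large $m$. The readouts are
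$$r_\ell=\nu_0h_0-\sum_j(\nu_{j,+}h_{j,+}-\nu_{j,-}h_{j,-}),\qquad G_{\ell,j}=\nu_jh_j .$$
The output is $r_L$. The weights $W$ in (3.1) do not depend on $m$.

**Step 2.** We derive the error recursion.

Fix the input $x_i$, and put $e_\ell=r_\ell-y_i$. Let $\Omega_\ell$ be the event that $|\nu-1|\le\kappa$ for every type in the first $\ell$ layers. Choose the constant $\kappa\le1/(\bar y+2)$ so small that $|e_1|\le1$ on $\Omega_1$.

We always have $G_{\ell,i}=0$. On $\Omega_\ell$, we have $G_{\ell,j}\ge2^{-\ell}$ for $j\ne i$.

Suppose that $\Omega_{\ell-1}$ holds and $|e_{\ell-1}|\le1$. Then $0\le r_{\ell-1}\le\bar y+1$, and $|r_{\ell-1}-y_j|\le\bar y$ for all $j$. So every corrector with $j\ne i$ outputs zero. Letting $s$ be the sign of $e_{\ell-1}$, chosen arbitrarily at zero, we obtain
$$e_\ell=(\nu_0-1)r_{\ell-1}+(1-\nu_{i,s})e_{\ell-1}.\tag{C.1}$$
On $\Omega_\ell$, this gives $|e_\ell|\le\kappa(\bar y+2)\le1$. By induction, (C.1) holds on $\Omega_{\ell-1}$ for every $\ell\ge2$. Setting all $\nu=1$ gives $e_L=0$, so the ordinary network interpolates the data.

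**Step 3.** We bound the mean squared error.

Put $a_\ell=\mathbb E[e_\ell^2\mathbf 1_{\Omega_\ell}]$. Clearly $a_1=O(1/m)$. Layer $\ell$ is independent of $\Omega_{\ell-1}$, $r_{\ell-1}$ and $s$. Its counts satisfy
$$\mathbb E(\nu_0-1)^2=\frac{3np_\ell}{m(1-3np_\ell)}\le\frac{6np_\ell}m,\qquad\mathbb E(\nu_{i,\pm}-1)^2\le\frac1{mp_\ell}.$$
Thus (C.1) gives
$$a_\ell\le12n(\bar y+1)^2\,\frac{p_\ell}m+\frac{2a_{\ell-1}}{mp_\ell}.$$
Induction yields $a_\ell=O(m^{-2+2^{1-\ell}})$.

Finally, (A.1) gives $\mathbb P(\Omega_L^c)\le C\exp(-c\,m^{2^{1-L}})$. Every $\nu$ is at most $m$, so $|e_L|=O(m^L)$ for every sample. The contribution of $\Omega_L^c$ is negligible. ∎

## D Proof of Theorem 5: Hierarchical Targets

Let $m$ be large, and put $\lambda=\lceil\ln m\rceil$ and $n_0=4\lambda^2$. Unassigned mass in a layer goes to its carrier, or to a type with output zero if it has no carrier.

Call a sample *regular* if $|N-\bar N|\le\lambda\sqrt{\bar N}$ for each of the following counts $N$, where $\bar N$ is the mean:

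- the count of any type with expected count at least $n_0$;
- the total count of non-carrier nodes in any layer that has a carrier.

All these means will be at least $n_0$. By (A.1), a sample is irregular with probability $O(me^{-\lambda^2/3})$. In a regular sample, a type with expected count $n_0$ appears between $1$ and $2n_0$ times.

**Step 1.** We compute the binary digits of the target.

Suppose that each type in a set $I$ is present and has output in $\{0\}\cup[1,\infty)$. Then
$$\sigma\Big(1-\sum_{j\in I}N_jh_j\Big)\tag{D.1}$$
equals $1$ if all these outputs vanish, and equals $0$ otherwise. We call it their NOR.

Choose $K=2^J$ with $m/\lambda^4\le K<2m/\lambda^4$. Divide $[0,1]$ into $K$ equal cells, closed on the right and indexed by $0,\dots,K-1$. The first cell also contains $0$. Every type in this step has expected count $n_0$.

For each coordinate $x_i$ and each interior cell boundary $t$, layer 1 contains the types
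$$\sigma(\Lambda(x_i-t)),\qquad\sigma(1+\Lambda(t-x_i)).$$
Let $\mathcal B$ be the set of inputs with some coordinate in some interval $(t,t+1/\Lambda)$. Choose $\Lambda$ so large that $\mu(\mathcal B)\le e^{-\lambda^2}$. Outside $\mathcal B$, the two outputs lie in $\{0\}\cup[1,\infty)$ and encode $x_i>t$ and $x_i\le t$, respectively. Layer 2 uses (D.1) to compute the indicator of each cell for each coordinate.

Replace each gate $g$ of the circuit by a table $\Gamma(a,b)$, the index of the cell containing $g(a/K,b/K)$. We evaluate this table in two layers. For each index $a$, bit position $j\in[J]$ and $\beta\in\{0,1\}$, the first layer computes
$$\gamma_{a,j,\beta}=\mathbf 1\{\text{the first argument is }a\text{ and bit }j\text{ of the result is }\beta\}.$$
This is the NOR of the first-argument indicators other than $a$, together with the second-argument indicators $b$ for which bit $j$ of $\Gamma(a,b)$ differs from $\beta$.

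The second layer can test whether any prescribed bits of the result have prescribed values. It takes the NOR of all $\gamma_{a,j,\beta}$ that contradict the prescription. In particular, it can compute the cell indicators needed by the next level.

Each of these layers uses total expected count $O(KJn_0)=o(m)$. Let $\tilde y=\sum_{j=1}^J2^{-j}\beta_j$ be the final index divided by $K$. The Lipschitz property of the gates gives
$$|\tilde y-f(x)|=O(1/K)=\tilde O(1/m).$$
For regular samples and $x\notin\mathcal B$, a type in layer $2D+2$ can thus output any positive multiple of the indicator of any condition that prescribes some of the bits $\beta_j$.

**Step 2.** We form an initial estimate and state the recursion that will improve it.

Put $y=1+\tilde y\in[1,2)$. In layer $2D+2$, include the $J$ types with outputs $\beta_j$, each of mass $1/(2J)$. For regular samples and $x\notin\mathcal B$, the readout
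$$r_0=1+\sum_j2^{-j}\nu_j\beta_j$$
has error $e_0=r_0-y=\tilde O(m^{-1/2})$.

We will perform $k$ rounds of correction, producing readouts $r_i$ with errors $e_i=r_i-y$. The network outputs $r_k-1$. In round $i$, each corrector has expected count $T_i=m^{2^{-i}}$, and all non-carrier types together have expected count $\tilde O(T_i)$. On regular samples, the factor $\nu$ of a corrector is therefore $1+\tilde O(T_i^{-1/2})$, and that of a carrier is $1+\tilde O(\sqrt{T_i}/m)$.

Steps 3 and 4 show that, on suitable events, $|e_{i-1}|\le1$ implies
$$|e_i|\le\tilde O\big(\sqrt{T_i}/m\big)+\tilde O\big(T_i^{-1/2}\big)|e_{i-1}|.\tag{D.2}$$
Induction then gives $|e_i|=\tilde O(m^{-1+2^{-i-1}})$. In particular, $|e_i|\le1$ persists, and
$$|\hat f(x)-f(x)|^2=\tilde O\big(m^{-2+2^{-k}}\big).\tag{D.3}$$

**Step 3.** We prove part (i), using one layer per round.

The method is to read $y$ from a type that is drawn exactly once. For each sign $s\in\{\pm1\}$ and each *slot* $t\in[\lambda^2]$, we maintain a readout
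$$R_{s,t}=N_{s,t}(4+sy).\tag{D.4}$$
Here $N_{s,t}$ is the count of a type with expected count $1/\lambda$. These types are distinct, and they are determined by $x$ and the lower layers.

To start, place in layer $2D+2$ a type with output $(4+sy')\mathbf 1\{y=y'\}$ for each $s,t$ and each of the $K$ possible values $y'$. Give each type expected count $1/\lambda$; their total is $2\lambda K=o(m)$. Summing $Nh$ over $y'$ gives (D.4).

Call a layer *clean* if, for both signs, some slot is occupied and the first occupied slot has count exactly one. Fix a sign, condition on $x$ and the lower layers, and put $p=1/(\lambda m)$. The probability that no slot is occupied is at most $e^{-\lambda}$. The probability that the first occupied slot has count at least two is at most
$$\sum_{t=1}^{\lambda^2}\binom m2p^2\big(1-(t-1)p\big)^{m-2}\le\frac1{2\lambda^2}\sum_{t\ge1}e^{-(t-1)/(2\lambda)}=O(1/\lambda).$$

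Consider the readouts
$$P_{s,t}=R_{s,t}-3m\sum_{t'<t}R_{s,t'}.$$
Since $2\le4+sy\le6$, a clean layer has $P_{s,t}=4+sy$ at the first occupied slot and $P_{s,t}\le0$ at every other slot.

The next layer has the following types:

- a carrier $h_0=\sigma(r_{i-1})$;
- a corrector $h_{s,t}=\sigma(P_{s,t}-4-s\,r_{i-1})$ for each $s,t$, with expected count $T_i$;
- a reference type $(s,t,t')$ with output $\sigma(P_{s,t'})$ for each $s,t,t'$, with expected count $1/\lambda$.

For each $s,t$, exactly one reference type $(s,t,t')$ has nonzero output, and that output is $4+sy$. Summing $Nh$ over $t'$ restores (D.4).

Since $0\le r_{i-1}\le3$, the corrector at the first occupied slot outputs $\sigma(s(y-r_{i-1}))$, and the others output zero. Set
$$r_i=\nu_0h_0+\sum_{s,t}s\,\nu_{s,t}h_{s,t}.$$
Then $e_i=(\nu_0-1)r_{i-1}+(1-\nu)e_{i-1}$, where $\nu$ belongs to one corrector. This is (D.2).

With probability $1-O(1/\lambda)$, the sample is regular, $x\notin\mathcal B$, and the $k$ layers from which references are read are clean. On this event (D.3) holds. The depth is $2D+2+k=L$, which proves part (i).

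**Step 4.** We prove part (ii), using two layers per round.

Failures must now be much rarer, so we identify the counts instead of relying on a count of one. Split the $J$ bit positions into $Q=2^k$ blocks of length at most $\lceil J/Q\rceil$. Write $\tilde y=\sum_{b=1}^Qy_b$, where $y_b$ is the contribution of block $b$. Each $y_b$ has at most $2m^{1/Q}\le2T_k$ possible values.

From layer $2D+2$ onward, every layer contains the types $h_{b,v}=\mathbf 1\{y_b=v\}$, each with expected count $n_0$. Step 1 provides them in layer $2D+2$. In later layers, each is the NOR of the other indicators of its block. On regular samples, the readouts
$$H_b=\sum_vN_{b,v}h_{b,v},\qquad V_b=\sum_vv\,N_{b,v}h_{b,v}$$
satisfy $H_b\in[2n_0]$ and $V_b=H_by_b$.

There are $(2n_0)^Q=\tilde O(1)$ possible guesses $c\in[2n_0]^Q$ for the vector $(H_b)_b$. The first layer of round $i$ also contains:

- a carrier $h_0=\sigma(r_{i-1})$;
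- a probe $h_{c,s}=\sigma\big(s(1+\sum_bV_b/c_b-r_{i-1})\big)$ for each guess $c$ and sign $s$, with expected count $T_i$;
- flags $\sigma(\pm(H_b-a))$ for each $b\in[Q]$ and $a\in[2n_0]$, with expected count $n_0$.

Let $\Phi_c$ be the sum of $Nh$ over the flags with $a=c_b$, for $b\in[Q]$. It is zero for the correct guess and at least one for every other guess.

The second layer contains a carrier $h_0'=\sigma(\nu_0h_0)$ and correctors
$$h'_{c,s}=\sigma(\nu_{c,s}h_{c,s}-m\Phi_c),$$
each with expected count $T_i$. Every probe output is $\tilde O(1)$, so the correctors of incorrect guesses output zero. For the correct guess, the probe outputs $\sigma(s(y-r_{i-1}))$. Hence the readout $r_i=\nu_0'h_0'+\sum_{c,s}s\,\nu'_{c,s}h'_{c,s}$ satisfies
$$e_i=(\nu_0\nu_0'-1)r_{i-1}+(1-\nu\nu')e_{i-1},$$
where $\nu$ and $\nu'$ belong to one probe and its corrector. Both layers have non-carrier expected count $\tilde O(T_i)$. So (D.2), and then (D.3), hold for every regular sample and every $x\notin\mathcal B$.

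The depth is $2D+2+2k$. If $L$ is odd, add a layer with the single type $\sigma(r_k)$, which introduces no noise.

It remains to bound the exceptional contribution. For every input and sample, the outputs of layer 2 lie in $[0,1]$, regardless of $\Lambda$. All later coefficients and biases are polynomially bounded in $m$. Thus $|\hat f(x)|\le m^{O(1)}$ always. The exceptional event has probability $O(me^{-\lambda^2/3})$, so its contribution to the mean squared error is negligible. This proves part (ii). ∎
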